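# Variance Reduction Beyond the Minty Condition: Pseudoconvex–Pseudoconcave Finite Sums with Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study min-max problems on compact convex sets whose objective is an average of $n$ functions with mean-square Lipschitz gradients. Only the average is assumed to be pseudoconvex–pseudoconcave. The associated variational inequality can then be non-monotone and can have no weak Minty solution. We measure pseudoconvexity by a modulus $\gamma\in(0,1]$, which equals $1$ for convex–concave problems. Given $\gamma$, our method finds a point with duality gap at most $\epsilon$, with probability $9/10$, using $\tilde O(n+\sqrt n/(\gamma\epsilon))$ component gradients. This holds in Euclidean and simplex geometries, and in general Bregman setups at the price of the type-2 constant of the dual norm. For constant $\gamma$, it is the convex–concave rate up to logarithms. We also prove that the modulus cannot be dropped. If $\gamma\le\epsilon^3/\sqrt n$ and $\epsilon$ is small, every randomized algorithm needs $\Omega(n/\epsilon)$ component evaluations on a Euclidean ball of high dimension.

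## 1 Introduction

Let $X$ and $Y$ be nonempty compact convex subsets of finite-dimensional normed spaces, and let $Z=X\times Y$. We consider

$$\min_{x\in X}\max_{y\in Y}\ f(x,y)=\frac1n\sum_{i=1}^n f_i(x,y).\tag{1}$$

Its first-order conditions form the variational inequality (VI) on $Z$ with operator $F=\frac1n\sum_iF_i$, where $F_i=(\nabla_xf_i,-\nabla_yf_i)$. Complexity is the number of evaluations of the $F_i$. Accuracy is the duality gap

$$\mathcal G(\hat x,\hat y)=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y).$$

For monotone $F$, variance reduction lowers the complexity from $O(n/\epsilon)$ to $O(n+\sqrt n/\epsilon)$. Alizadeh, Yazdandoost Hamedani and Jalilzadeh [1] asked for a variance-reduced Bregman method that also solves non-monotone problems. They name von Neumann's ratio game and quasiconvex–concave problems among the targets. Their non-monotone analysis assumes a *weak Minty solution*. At interior points $z$, this requires a point $z^*$ with

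$$\langle F(z),z-z^*\rangle\ge-\rho\|F(z)\|_*^2\tag{2}$$

for a small $\rho$.

The ratio game has a different kind of structure: each player faces a pseudoconvex problem. This yields a saddle point by Sion's theorem [10], but it does not imply (2) for any $\rho$ (Proposition 1). We therefore ask:

> *Can variance reduction with Bregman distances keep the monotone complexity on pseudoconvex–pseudoconcave problems, without any Minty-type condition?*

Up to logarithms, the answer is yes when pseudoconvexity holds with a constant modulus. It is no when the modulus may be arbitrarily small.

### 1.1 Related work

**Monotone problems.** The complexity $O(n+\sqrt n/\epsilon)$ with Bregman distances was obtained in [2, 3], following work on matrix games [4]. The methods of [1, 2, 3] retract the iterate toward an average of earlier iterates. In the Euclidean convex–concave case, a matching lower bound holds for linear-span methods [5].

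**Weak Minty problems.** Condition (2) was introduced in [6], and the range $\rho<1/L$ is treated in [7], where $L$ is the Lipschitz constant. For finite sums with small $\rho$, Tran-Dinh [8] proves the bound $O(n+n^{2/3}/\epsilon^2)$ for the residual. The bound stated in [1] is $O(n+1/\epsilon^2)$. These results give no control of the duality gap. Without structural assumptions, even stationarity needs exponentially many queries [9].

**Generalized convexity.** Normalized gradient methods solve quasiconvex minimization problems [13, 14]. Fractional programs with known numerator and denominator reduce to a sequence of convex problems [12]. Daskalakis, Foster and Golowich [11] showed that ratio games can violate the Minty condition. They proved polynomial rates for two-timescale gradient descent–ascent under two-sided gradient dominance. Our modulus asks for the quasar-convexity inequality [15] toward every better point. It is one half of the tilted convexity of [16]. We know of no earlier variance-reduction guarantee for the resulting class of games.

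**Table 1.** Finite-sum complexities, with smoothness and size normalized to one.

| Class | Ref. | Geometry | Criterion | Complexity |
|---|---|---|---|---|
| Monotone | [2, 3] | Bregman | gap | $O(n+\sqrt n/\epsilon)$ |
| Weak Minty | [8] | Euclidean | residual | $O(n+n^{2/3}/\epsilon^2)$ |
| Weak Minty | stated in [1] | smooth Bregman | residual | $O(n+1/\epsilon^2)$ |
| Modulus $\gamma$ | Corollary 1 | Bregman, $\kappa=\tilde O(1)$ | gap | $\tilde O(n+\sqrt n/(\gamma\epsilon))$ |
| Modulus $\gamma\le\epsilon^3/\sqrt n$ | Theorem 2 | Euclidean | gap | $\Omega(n/\epsilon)$ |

### 1.2 Contribution

Let $L$ be the mean-square Lipschitz constant, $B$ the Bregman radius of $Z$, and $\kappa$ the type-2 constant of the dual norm. We say that $f$ has *modulus* $\gamma\in(0,1]$ if, on $Z$,

$$f(x',y)<f(x,y)\ \Longrightarrow\ \langle\nabla_xf(x,y),x-x'\rangle\ge\gamma\,[f(x,y)-f(x',y)],\tag{3}$$

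and $-f$ satisfies the same condition in $y$.

**Upper bound.** Given $\gamma$, we reach gap $\epsilon$ with probability $9/10$ using

$$\tilde O\Big(\kappa\Big(n+\frac{\sqrt n\,LB}{\gamma\epsilon}\Big)\Big)$$

evaluations of the $F_i$. No function values are queried. Theorem 1 covers every pseudoconvex–pseudoconcave $f$ with mean-square Lipschitz gradients, in terms of a known, possibly nonlinear modulus.

**Lower bound.** On the Euclidean unit ball, the upper bound is $\tilde O(1+\Pi)$ passes over the data, where $\Pi=L/(\sqrt n\gamma\epsilon)$. For $\gamma\le1/2$ and high dimension, every randomized algorithm needs $\Omega(\min\{L/\epsilon,\Pi^{1/4}\})$ passes once this quantity exceeds an absolute constant (Theorem 2).

**Technique.** A partial gradient is informative only on one side of a level $v$, so each iteration must compare $f$ with $v$. Informally, a snapshot that is $q$ iterations old needs $q^2$ samples for this comparison. The cost per iteration is then $n/q+q^2$, which is at best of order $n^{2/3}$.

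We instead retract toward averages at *all dyadic time scales*. This keeps the iterate close to a snapshot at each scale. An affine model of $f$ can then be maintained with $\tilde O(\sqrt n)$ samples per iteration. Averaging the iterates need not produce a solution, so an outer loop recovers one by halving a Bregman ball.

We borrow the single-scale retraction from [1, 2, 3], the extragradient step from [17], and nested snapshots from [18]. Switching on a function value goes back to [19]. Projecting a prox-center onto cuts is standard in level methods [20].

### 1.3 Application

**Ratio game.** Let $f=\langle x,Ry\rangle/\langle x,Sy\rangle$ on two simplices, with $R=\frac1n\sum_iR_i$ and $S$ entrywise positive. Differentiation gives

$$\langle\nabla_xf(x,y),x-x'\rangle=\frac{\langle x',Sy\rangle}{\langle x,Sy\rangle}\,[f(x,y)-f(x',y)],$$

and likewise in $y$. Hence $\gamma=\min S_{kl}/\max S_{kl}$ is a modulus.

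**Distorted payoffs.** Let $f=\sigma\circ g$, where $g$ is differentiable and convex–concave and $0<\lambda_1\le\sigma'\le\lambda_2$. Then $\gamma=\lambda_1/\lambda_2$ is a modulus. Indeed, if $f(x',y)<f(x,y)$, then

$$\langle\nabla_xf(x,y),x-x'\rangle\ge\lambda_1[g(x,y)-g(x',y)]\ge\tfrac{\lambda_1}{\lambda_2}[f(x,y)-f(x',y)].$$

Both examples reduce to convex–concave problems if their representation is known. Our method needs no representation. The class also contains problems outside every weak Minty class.

**Proposition 1.** *The function $f(x,y)=\frac18(x^4-y^4)+x^3y+xy^3$ on $[-1,1]^2$ has a modulus $\gamma>0$. There are no $z^*$ and $\rho\ge0$ for which (2) holds at all $z$ near the origin.*

*Proof.* Since $-f(x,y)=f(y,-x)$, it suffices to check (3). The function $f(\cdot,0)$ is convex. For $y\ne0$ we have $f(x,y)=y^4(q(x/y)-\frac18)$ with $q(t)=t^4/8+t^3+t$, so it suffices to check (3) for $q$ on $\mathbb R$.

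The cubic $q'$ has critical values $1$ and $17$. It therefore has exactly one real zero $t_0$, and this zero is simple. Hence $q'(t)/[(t-t_0)+(t-t_0)^3]$ stays in some interval $[\lambda_1,\lambda_2]\subset(0,\infty)$.

Suppose $q(t')<q(t)$ and $t>t_0$. Then $t'<t$, and $q'\le(\lambda_2/\lambda_1)q'(t)$ on $[t',t]$. Integration gives (3) with $\gamma=\lambda_1/\lambda_2$. The case $t<t_0$ is symmetric.

Finally, $F$ is a homogeneous cubic, and $\langle F(u),u\rangle=-7/2$ at $u=(1,2)$. Adding (2) at $tu$ and at $-tu$ gives $-7t^4\ge-2\rho t^6\|F(u)\|_*^2$. This fails for small $t$. ∎

### 1.4 Organization of the paper

Section 2 collects notation and two basic lemmas. Section 3 presents the variance-reduced routine and its one-step analysis. Section 4 proves the upper bound, and Section 5 proves the lower bound.

## 2 Preliminaries

For $z=(x,y)$, we put $\|z\|^2=\|x\|^2+\|y\|^2$ and denote the dual norm by $\|\cdot\|_*$. A superscript $U\in\{X,Y\}$ selects a player's block.

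**Definition 1.** For each $U$, let $\psi_U$ be continuously differentiable near $U$ and $1$-strongly convex on $U$. Put

$$\mathbf D_U(p,p')=\psi_U(p)-\psi_U(p')-\langle\nabla\psi_U(p'),p-p'\rangle,\qquad \mathbf D=\mathbf D_X+\mathbf D_Y.$$

We fix $z^\circ=(x^\circ,y^\circ)\in Z$ and $B>0$ with $\mathbf D(z,z^\circ)\le B$ on $Z$. In particular, $\|z-z'\|^2\le8B$ on $Z$.

**Definition 2.** Let $\kappa\ge1$ satisfy $\mathbb E\|\sum_k\xi_k\|_*^2\le\kappa\sum_k\mathbb E\|\xi_k\|_*^2$ for all independent mean-zero dual vectors $\xi_k$.

For Euclidean norms, $\kappa=1$. On simplices in $\mathbb R^d$ with the $\ell_1$ norm, $\kappa=O(\log d)$ [23]. There the shifted entropy $2\sum_k(x_k+1/d)\ln(x_k+1/d)$ gives $B=O(\log d)$.

**Definition 3.** Let $z_0,z_1,\ldots\in Z$, and put $z_\tau=z_0$ for $\tau<0$. Fix $J\ge1$. For $t\ge0$ and $0\le j\le J$, let $I_j(t)$ be the $2^j$ consecutive integers ending at $2^j\lfloor t/2^j\rfloor$. The *snapshots* and *retraction functions* are

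$$w_j(t)=2^{-j}\sum_{\tau\in I_j(t)}z_\tau,\qquad R_t^U(p)=\sum_{j=0}^J\pi_j2^{-j}\sum_{\tau\in I_j(t)}\mathbf D_U(p,z_\tau^U).$$

Here $\pi_j=2^{-j-1}$ for $j<J$, and $\pi_J=2^{-J}$. We write $R_t(z)=R_t^X(x)+R_t^Y(y)$.

The weights $\pi_j$ sum to one, so $R_t^U-\psi_U$ is affine. Also, $w_0(t)=z_t$, and $w_j(t)$ changes only at multiples of $2^j$.

**Lemma 1.** *Let $C\subseteq U$ be nonempty, closed and convex, and let $R-\psi_U$ be affine. Put $p(g)=\arg\min_{p\in C}\{\langle g,p\rangle+R(p)\}$. Then $p(g)$ is continuous in $g$, and*

$$\langle g,p(g)-p\rangle\le R(p)-R(p(g))-\mathbf D_U(p,p(g))\qquad\text{for all }p\in C.$$

*Proof.* Optimality gives $\langle g+\nabla R(p(g)),p-p(g)\rangle\ge0$. The Bregman distance of $R$ is $\mathbf D_U$, so the inequality follows. Adding it for two vectors $g,g'$ gives $\|p(g)-p(g')\|\le\|g-g'\|_*$. ∎

**Lemma 2.** *For all $z\in Z$, $t\ge0$, $0\le j\le J$ and $T\ge1$,*

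$$\|z-w_j(t)\|^2\le2^{j+2}R_t(z),\tag{4}$$

$$\sum_{t=0}^{T-1}\big[R_t(z)-\mathbf D(z,z_{t+1})\big]\le(J+1)\,\mathbf D(z,z_0).\tag{5}$$

*Proof.* Strong convexity and Jensen's inequality give $R_t(z)\ge\frac{\pi_j}2\|z-w_j(t)\|^2$. This implies (4).

Each block $I_j(t)$ is used for at most $2^j$ values of $t$. The first block consists of copies of $z_0$, and the later blocks are disjoint subsets of $\{1,\ldots,T-1\}$. Hence

$$\sum_{t<T}2^{-j}\sum_{\tau\in I_j(t)}\mathbf D(z,z_\tau)\le2^j\mathbf D(z,z_0)+\sum_{\tau=1}^{T-1}\mathbf D(z,z_\tau).$$

Multiply by $\pi_j$, sum over $j$, and use $\pi_j2^j\le1$. ∎

**Remark 1.** With this initialization, a block length $q$ contributes $q\,\mathbf D(z,z_0)$, rather than the $\mathbf D(z,z_0)$ recorded in [1, Lemma 2]. This is why $\pi_j$ has order $2^{-j}$. We use no result of [1].

We also use **Sion's theorem** [10]: a continuous quasiconvex–quasiconcave function on a product of nonempty compact convex sets satisfies $\min\max=\max\min$.

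## 3 Algorithmic Framework

**Assumption 1.** Each $f_i$ is continuously differentiable near $Z$, and for some $L>0$,

$$\frac1n\sum_i\|F_i(z)-F_i(z')\|_*^2\le L^2\|z-z'\|^2\qquad\text{for all }z,z'\in Z.$$

**Assumption 2.** There is a known function $\omega$, with $0<\omega(\delta)\le\delta$, such that for all $\delta>0$, $x,x'\in X$ and $y,y'\in Y$,

$$f(x',y)\le f(x,y)-\delta\ \Longrightarrow\ \langle\nabla_xf(x,y),x-x'\rangle\ge\omega(\delta),$$

$$f(x,y')\ge f(x,y)+\delta\ \Longrightarrow\ \langle\nabla_yf(x,y),y'-y\rangle\ge\omega(\delta).$$

Pseudoconvexity–pseudoconcavity means that these inner products are positive whenever $x'$ or $y'$ is strictly better. By compactness, it is equivalent to the existence of such an $\omega$. A modulus $\gamma$ gives $\omega(\delta)=\gamma\delta$.

Assumption 2 makes $f(\cdot,y)$ quasiconvex. Otherwise, a point of some segment would have a larger value than both endpoints, and its derivative would be negative in two opposite directions. Similarly, $f(x,\cdot)$ is quasiconcave. So Sion's theorem applies on $X'\times Y$ for every nonempty closed convex $X'\subseteq X$.

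Assumption 1 makes $\nabla f$ $L$-Lipschitz. We normalize $f(z^\circ)=0$ and write

$$\phi(x)=\max_{y\in Y}f(x,y),\qquad f^{[w]}(z)=f(w)+\langle\nabla f(w),z-w\rangle.$$

For $w,w'\in Z$, two linearizations differ by

$$f^{[w]}(z)-f^{[w']}(z)=\bar E+\langle\bar A,z-w\rangle,\quad \bar A=\nabla f(w)-\nabla f(w'),\quad\bar E=f(w)-f^{[w']}(w).\tag{6}$$

The next lemma estimates this difference from gradients alone. Its last step is the median trick of [21].

**Lemma 3.** *Suppose Assumption 1 holds. Given $w,w'\in Z$, an integer $m\ge1$ and $\beta'\in(0,1/2)$, one can compute $(A,E)=\mathrm{Est}(w,w',m)$ with $O(\kappa\sqrt n\,m\log(1/\beta'))$ evaluations such that, with probability at least $1-\beta'$,*

$$\|A-\bar A\|_*\le\frac{L\|w-w'\|}m,\qquad|E-\bar E|\le\frac{L\|w-w'\|^2}m.\tag{7}$$

*Proof.* Put $h=w-w'$ and $e_i(\tau)=\langle\nabla f_i(w'+\tau h)-\nabla f_i(w'),h\rangle$. Then $\bar E=\frac1n\sum_i\int_0^1e_i(\tau)\,d\tau$. We first build estimates whose mean-square errors are at most $1/36$ of the squared tolerances in (7).

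*Case $m\le\sqrt n$.* Average $N=\lceil144\kappa m^2\rceil$ independent copies of $(\nabla f_i(w)-\nabla f_i(w'),\,e_i(\tau))$, with $i$ and $\tau\in[0,1]$ uniform. The mean-square errors are at most $4\kappa L^2\|h\|^2/N$ and $L^2\|h\|^4/N$.

*Case $m>\sqrt n$.* Compute $\bar A$ exactly. Put $Q=\lceil6m/\sqrt n\rceil$, and draw independent $\tau_{ik}$ uniformly from $[\frac{k-1}Q,\frac kQ]$. Estimate $\bar E$ by the unbiased average $\frac1{nQ}\sum_{i=1}^n\sum_{k=1}^Qe_i(\tau_{ik})$. On the $k$th interval, Assumption 1 gives

$$\frac1n\sum_i\big(e_i(\tau)-e_i(k/Q)\big)^2\le\frac{L^2\|h\|^4}{Q^2}.$$

Hence the variance is at most $L^2\|h\|^4/(nQ^3)\le L^2\|h\|^4/(36m^2)$.

Both cases cost $O(\kappa\sqrt n\,m)$. By Chebyshev's inequality, each estimate is within one third of its tolerance with probability at least $3/4$. Call such an estimate good.

Repeat $M=\lceil8\ln(2/\beta')\rceil$ times. Separately for $A$ and $E$, select a copy that is within two thirds of the tolerance of more than half of the copies. If there is none, select any copy. By Hoeffding's inequality, more than half of the copies are good, except with probability $e^{-M/8}$. In that case every good copy qualifies, and every qualifying copy is within the tolerance of the true value. ∎

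Our main routine tests a level $v$ on the Bregman ball

$$X'=\{x\in X:\mathbf D_X(x,c)\le r\},\qquad Y'=Y,$$

where $c\in X$ and $0<r\le B$. Given $\delta>0$ and $\beta\in(0,1)$, it uses

$$\eta=\frac{\sqrt\beta}{160(J+1)L},\qquad s^2=\eta\,\omega(\delta),\qquad T=\Big\lceil\frac{8(J+1)B}{s^2}\Big\rceil.\tag{8}$$

Here $J$ is the least positive integer for which $2^J\ge\max\{T,\sqrt n\}$. Thus $w_J(t)=z_0$ for all $t<T$. We also put $j_*=\lceil\log_2\sqrt n\rceil\le J$ and $b=\lceil\kappa2^{j_*}\rceil$.

Every call to Est uses fresh randomness and $\beta'=\beta/(12T)$. At iteration $t$, we abbreviate $w_j=w_j(t)$ and

$$p^U(g)=\arg\min_{p\in U'}\{\langle g,p\rangle+R_t^U(p)\}.$$

---

**Algorithm 1: Test$(c,r,v)$**

1. Set $z_0=(c,y^\circ)$ and $(A_j,E_j)=(0,0)$ for $j<J$. Compute $\nabla f(z_0)$. Set $\hat f=f^{[z^\circ]}(z_0)+E$, where $(A,E)=\mathrm{Est}(z_0,z^\circ,T)$.
2. For $t=0,\ldots,T-1$:
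   - **(a)** If $t>0$, set $(A_j,E_j)=\mathrm{Est}(w_j,w_{j+1},2^j)$ for every $j<J$ with $2^j\mid t$. If $2^{j_*}\mid t$, compute $F(w_{j_*})$.
   - **(b)** Form the affine model
   $$\ell_t(z)=\hat f+\langle\nabla f(z_0),z-z_0\rangle+\sum_{j<J}\big(E_j+\langle A_j,z-w_j\rangle\big),\qquad\tilde F_t=(\nabla_x\ell_t,-\nabla_y\ell_t).$$
   - **(c)** If $R_t^U(p^U(0))>s^2$ for some $U$, the iteration is *idle*. Set $z_{t+1}=(p^X(0),p^Y(0))$ and skip (d)–(f).
   - **(d)** For each $U$, let $\alpha_t^U$ be the largest $\alpha\in[0,\eta]$ with $R_t^U(p^U(\alpha\tilde F_t^U))\le s^2$. Set $\bar z_t^U=p^U(\alpha_t^U\tilde F_t^U)$.
   - **(e)** Draw $b$ independent uniform indices $i_1,\ldots,i_b$, and set
   $$\hat F_t=F(w_{j_*})+\frac1b\sum_{k=1}^b\big(F_{i_k}(\bar z_t)-F_{i_k}(w_{j_*})\big).$$
   - **(f)** The *active* player $U$ is $X$ if $\ell_t(\bar z_t)\ge v$, and $Y$ otherwise. Set $z_{t+1}^U=p^U(\alpha_t^U\hat F_t^U)$. The other player $V$ sets $z_{t+1}^V=p^V(0)$. Record the affine function
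   $$\Gamma_t(p)=\alpha_t^U\langle\hat F_t^U,\bar z_t^U-p\rangle+R_t^U(\bar z_t^U).$$
3. Let $\mathcal T_U$ be the set of iterations in which $U$ was active. Return
   $$P=\Big\{x\in X:\sum_{t\in\mathcal T_X}\Gamma_t(x)\ge|\mathcal T_X|s^2-\tfrac14Ts^2\Big\}.$$

---

The set $P$ is closed and convex. By the continuity in Lemma 1, $\alpha_t^U$ exists, and either $\alpha_t^U=\eta$ or $R_t^U(\bar z_t^U)=s^2$. In both cases,

$$\alpha_t^U\omega(\delta)+R_t^U(\bar z_t^U)\ge s^2.\tag{9}$$

Put $\xi_t=\hat F_t-F(\bar z_t)$, with $\xi_t=0$ in idle iterations. Let $\mathcal E$ be the event that every call to Est satisfies (7). There are at most $1+\sum_jT/2^j\le3T$ calls, so $\Pr(\mathcal E)\ge1-\beta/4$.

**Lemma 4.** *Suppose Assumption 1 holds and iteration $t$ is not idle. Conditionally on everything before step (e), $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|_*^2\le32L^2s^2$. Moreover, on $\mathcal E$,*

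$$|\ell_t(\bar z_t)-f(\bar z_t)|\le\delta,\qquad\|\tilde F_t-F(\bar z_t)\|_*\le28Ls.$$

*Proof.* Step (d) ensures $R_t(\bar z_t)\le2s^2$. By (4), $\|\bar z_t-w_j\|\le r_j$, where $r_j^2=8\cdot2^js^2$. The estimate $\hat F_t$ is unbiased, and its mean-square error is at most $4\kappa L^2r_{j_*}^2/b\le32L^2s^2$.

The triangle inequality gives $\|w_j-w_{j+1}\|\le(1+\sqrt2)r_j\le\frac52r_j$. Neither snapshot has changed since $(A_j,E_j)$ was last computed. Before its first computation, the two snapshots coincide and $(0,0)$ is exact.

By (6), replacing $\hat f,A_j,E_j$ with their exact values turns $\ell_t$ into $f^{[w_0]}$. On $\mathcal E$, we therefore have

$$\begin{aligned}|\ell_t(\bar z_t)-f(\bar z_t)|&\le\frac{2LB}T+\frac L2r_0^2+\sum_{j<J}2^{-j}L\Big(\frac{25}4+\frac52\Big)r_j^2\\&=\frac{2LB}T+(4+70J)Ls^2.\end{aligned}$$

By (8) and $\omega(\delta)\le\delta$, each of the last two terms is at most $\delta/2$. Similarly,

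$$\|\tilde F_t-F(\bar z_t)\|_*\le Lr_0+\frac52L\sum_{j<J}2^{-j}r_j\le\sqrt8\Big(1+\frac52\sum_{j\ge0}2^{-j/2}\Big)Ls\le28Ls.\qquad∎$$

**Lemma 5 (one-step analysis).** *Let $z\in X'\times Y$. If iteration $t$ is idle, then $s^2\le R_t(z)-\mathbf D(z,z_{t+1})$. If $U$ is active, then*

$$\Gamma_t(z^U)\le R_t(z)-\mathbf D(z,z_{t+1})+\frac{\eta^2}2\|\hat F_t-\tilde F_t\|_*^2.$$

*Proof.* For a player $V$ who moves to $p^V(0)$, Lemma 1 gives

$$R_t^V(z^V)-\mathbf D_V(z^V,z_{t+1}^V)\ge R_t^V(p^V(0))\ge0.$$

This proves the idle case. It also shows that an inactive player contributes a nonnegative amount to the right-hand side.

For the active player, drop the superscript $U$. Lemma 1 gives

$$\alpha_t\langle\tilde F_t,\bar z_t-z_{t+1}\rangle\le R_t(z_{t+1})-R_t(\bar z_t)-\mathbf D(z_{t+1},\bar z_t),$$

$$\alpha_t\langle\hat F_t,z_{t+1}-z\rangle\le R_t(z)-R_t(z_{t+1})-\mathbf D(z,z_{t+1}).$$

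Add these two inequalities to Young's inequality

$$\alpha_t\langle\hat F_t-\tilde F_t,\bar z_t-z_{t+1}\rangle\le\frac{\eta^2}2\|\hat F_t-\tilde F_t\|_*^2+\mathbf D(z_{t+1},\bar z_t).\qquad∎$$

## 4 Convergence Analysis

### 4.1 The level test

**Proposition 2.** *Suppose Assumptions 1 and 2 hold. Fix the input of Algorithm 1 and a point $u\in X$. With probability at least $1-\beta$, both of the following hold:*

1. *If $\phi(u)\le v-2\delta$, then $u\in P$.*
2. *If $P\cap X'\ne\emptyset$, then $\min_{X'}\phi<v+2\delta$.*

*The algorithm uses $O(n+\kappa\sqrt n\,TJ\log(12T/\beta))$ evaluations.*

*Proof.* By Sion's theorem, we can fix $y^*\in Y$ with $f(x,y^*)\ge\min_{X'}\phi$ for all $x\in X'$. Write $\bar z_t=(\bar x_t,\bar y_t)$, and define

$$M_X=\sum_{t\in\mathcal T_X}\alpha_t^X\langle\xi_t^X,\bar x_t-u\rangle,\qquad M_Y=\sum_{t\in\mathcal T_Y}\alpha_t^Y\langle\xi_t^Y,\bar y_t-y^*\rangle.$$

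The point $\bar z_t$, the step sizes and the active player are all determined before step (e). So these are martingale sums. Lemma 4 and $8B\le Ts^2$ give

$$\mathbb EM_U^2\le T\eta^2\cdot32L^2s^2\cdot8B\le32\eta^2L^2(Ts^2)^2.$$

By the inequalities of Chebyshev and Markov, the bounds

$$|M_X|\le\tfrac14Ts^2,\qquad|M_Y|\le\tfrac14Ts^2,\qquad\eta^2\sum_t\|\xi_t\|_*^2<\tfrac18Ts^2\tag{10}$$

hold except with probability $(512+512+256)\eta^2L^2\le\beta/2$. From now on, assume (10) and $\mathcal E$.

*Claim 1.* Let $\phi(u)\le v-2\delta$ and $t\in\mathcal T_X$. Lemma 4 gives

$$f(\bar z_t)\ge v-\delta\ge f(u,\bar y_t)+\delta.$$

By Assumption 2, $\langle F^X(\bar z_t),\bar x_t-u\rangle\ge\omega(\delta)$. Together with (9), this yields

$$\sum_{t\in\mathcal T_X}\Gamma_t(u)\ge|\mathcal T_X|s^2+M_X.$$

Thus $u\in P$.

*Claim 2.* Suppose, for a contradiction, that $x\in P\cap X'$ and $\min_{X'}\phi\ge v+2\delta$. For $t\in\mathcal T_Y$, we have

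$$f(\bar z_t)\le v+\delta\le f(\bar x_t,y^*)-\delta,$$

because $\bar x_t\in X'$. As in Claim 1, $\sum_{t\in\mathcal T_Y}\Gamma_t(y^*)\ge|\mathcal T_Y|s^2-\frac14Ts^2$.

Now sum Lemma 5 at $z=(x,y^*)$ over all iterations. Since $x\in P$, the left-hand sides add up to at least $\frac12Ts^2$. Also $\mathbf D(z,z_0)\le r+B\le2B$. By (5) and Lemma 4, the right-hand sides add up to at most

$$2(J+1)B+\eta^2\sum_t\|\xi_t\|_*^2+784\eta^2L^2Ts^2<\big(\tfrac14+\tfrac18+\tfrac18\big)Ts^2.$$

This is a contradiction.

*Cost.* Scale $j$ is refreshed at most $T/2^j$ times, each time at cost $O(\kappa\sqrt n\,2^j\log(12T/\beta))$. The initial call to Est costs $O(\kappa\sqrt n\,T\log(12T/\beta))$. The full operators cost $O(n+\sqrt n\,T)$, and the minibatches cost $O(\kappa\sqrt n\,T)$. ∎

### 4.2 From level tests to a saddle point

Put

$$G=\|F(z^\circ)\|_*+L\sqrt{2B},\qquad H=G\sqrt{2B}.$$

Then $f$ and $\phi$ are $G$-Lipschitz, and $|f|\le H$ on $Z$. All tests below use

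$$K=\lceil2\log_2(2+12H/\epsilon)\rceil,\qquad\delta=\frac\epsilon{16(K+1)},\qquad\beta=\frac1{40K}.\tag{11}$$

---

**Algorithm 2**

1. Set $[v_-,v_+]=[-H,H]$. Repeat $K$ times: let $v$ be the midpoint and $P=\mathrm{Test}(x^\circ,B,v)$. Set $v_-=v$ if $P=\emptyset$, and $v_+=v$ otherwise.
2. Set $c_0=x^\circ$. For $k=0,\ldots,K-1$, let
   $$P=\mathrm{Test}\big(c_k,\ 2^{-k-1}B,\ v_++(4k+4)\delta\big).$$
   If $P$ is nonempty and disjoint from the tested ball $X'$, set $c_{k+1}=\arg\min_{x\in P}\mathbf D_X(x,c_k)$. Otherwise set $c_{k+1}=c_k$.
3. Set $\hat x=c_K$. Obtain $\hat y$ by running steps 1–2 on $-f$ with the players exchanged.

---

**Theorem 1.** *Suppose Assumptions 1 and 2 hold in the setup of Definitions 1 and 2. Let $\epsilon>0$, and let $\delta$ be as in (11). With probability at least $9/10$, Algorithm 2 returns a point with $\mathcal G(\hat x,\hat y)\le\epsilon$. It always uses at most*

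$$O\Big(\kappa\Lambda^6\Big(n+\frac{\sqrt n\,LB}{\omega(\delta)}\Big)\Big),\qquad\Lambda=\log\Big(2+n+\frac H\epsilon+\frac{LB}{\omega(\delta)}\Big),$$

*evaluations of the operators $F_i$.*

*Proof.* Let $v^*=\min_X\phi$. In each test, we apply Proposition 2, conditionally on the past, with a point $u$ specified below. There are $4K$ tests, so all conclusions hold with probability at least $9/10$. Assume that they do.

In step 1, we have $X'=X$, and we take $u$ to be a minimizer of $\phi$. If $P=\emptyset$, then $v^*>v-2\delta$. Otherwise $v^*<v+2\delta$. Thus $v_--2\delta\le v^*\le v_++2\delta$ throughout. At the end,

$$v^*\le v_++2\delta\le v^*+4\delta+2H2^{-K}.\tag{12}$$

In step 2, let $u_k$ minimize $\phi$ on $\{x\in X:\mathbf D_X(x,c_k)\le2^{-k}B\}$. We show by induction that

$$\phi(u_k)\le v_k:=v_++(4k+2)\delta.$$

The case $k=0$ is (12). The $k$th test has level $v_k+2\delta$. Taking $u=u_k$, we get $u_k\in P$.

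If $P$ meets $X'$, then $c_{k+1}=c_k$ and $\phi(u_{k+1})=\min_{X'}\phi<v_k+4\delta=v_{k+1}$.

Otherwise $\mathbf D_X(c_{k+1},c_k)>2^{-k-1}B$. Lemma 1 with $C=P$, $g=0$ and $R=\mathbf D_X(\cdot,c_k)$ gives

$$\mathbf D_X(u_k,c_{k+1})\le\mathbf D_X(u_k,c_k)-\mathbf D_X(c_{k+1},c_k)\le2^{-k-1}B.$$

Hence $\phi(u_{k+1})\le\phi(u_k)\le v_{k+1}$. This completes the induction.

Since $\|u_K-c_K\|\le2^{-K/2}\sqrt{2B}$, we obtain from (11) and (12)

$$\phi(\hat x)\le v^*+4(K+1)\delta+2H2^{-K}+H2^{-K/2}\le v^*+\epsilon/2.$$

The symmetric run and Sion's theorem give $\min_xf(x,\hat y)\ge v^*-\epsilon/2$. This proves the gap bound.

Finally, $K$, $J$ and $\log(12T/\beta)$ are $O(\Lambda)$, and $T=O(1+\Lambda^{5/2}LB/\omega(\delta))$. Multiplying the cost in Proposition 2 by $4K$ proves the complexity bound. ∎

Let $N_Z$ denote the normal cone of $Z$. The notation $\tilde O$ hides powers of $\Lambda$.

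**Corollary 1.** *Suppose Assumption 1 holds and $f$ has a known modulus $\gamma$. With probability at least $9/10$, one can find:*

- *a point with $\mathcal G\le\epsilon$, using $\tilde O\big(\kappa(n+\sqrt nLB/(\gamma\epsilon))\big)$ evaluations;*
- *a point $z$ with $\mathrm{dist}(0,F(z)+N_Z(z))\le\epsilon$ in the dual norm, using $\tilde O\big(\kappa(n+\sqrt nL^2B/(\gamma\epsilon^2))\big)$ evaluations.*

*Proof.* The first claim is Theorem 1 with $\omega(\delta)=\gamma\delta$.

For the second, find $\hat z$ with $\mathcal G(\hat z)\le\epsilon^2/(18L)$. Let $z=\hat z+h$ minimize $\langle F(\hat z),h\rangle+L\|h\|^2$ over $Z$. Then $\langle F(\hat z),h\rangle\le-L\|h\|^2$, and smoothness gives

$$\mathcal G(\hat z)\ge f(\hat x,y)-f(x,\hat y)\ge-\langle F(\hat z),h\rangle-\tfrac L2\|h\|^2\ge\tfrac L2\|h\|^2.$$

By optimality, $F(\hat z)+N_Z(z)$ contains a vector of dual norm $2L\|h\|$. So the residual at $z$ is at most $3L\|h\|\le\epsilon$. ∎

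**Remark 2.** We count only evaluations of the $F_i$. The auxiliary convex subproblems and scalar searches make no such evaluations, and we assume that they are solved exactly. We have not optimized the logarithmic factors. The gradients $\nabla\psi_U$ need not be Lipschitz.

## 5 Lower Bound

We now show that the dependence on the modulus cannot be removed. The construction starts from Nemirovski's max function [21], hidden by a random rotation as in [22]. Its links are assigned to different components, as in [5, 24]. We flatten the part of this function that an algorithm can see, and place a steep well at its end.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge1$, $L,\epsilon>0$ and $\gamma\in(0,1/2]$, and suppose that*

$$m=\Big\lfloor c_0\min\Big\{\frac L\epsilon,\Big(\frac L{\sqrt n\,\gamma\epsilon}\Big)^{1/4}\Big\}\Big\rfloor\ge1.$$

*Let $X$ be the Euclidean unit ball in $\mathbb R^d$, with $d$ large enough in terms of $n$ and $m$, and let $Y$ be a single point. Consider any randomized algorithm that makes at most $nm/16$ queries $(i,x)$ with $x\in X$, each returning $f_i(x)$ and $\nabla f_i(x)$. There is an instance satisfying Assumption 1, with modulus $\gamma$, on which its output has gap at least $2\epsilon$ with probability at least $1/2$.*

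In particular, $\Omega(nL/\epsilon)$ queries are necessary when $\gamma\le(\epsilon/L)^3/\sqrt n$ and $\epsilon/L$ is small.

*Proof.* **Construction.** Put $\theta=1/(8m)$, $\mu=\theta/4$ and $\lambda=1024\gamma\epsilon m$. For orthonormal vectors $u_1,\ldots,u_m$ and $1\le j\le m$, define

$$\zeta_j=\sqrt m\,\langle u_j,x\rangle,\qquad a_j=\tfrac12-\zeta_j-j\theta,\qquad q=\sum_{j=1}^m(1-\zeta_j)_+^2,\qquad a_0=\frac q{32m}.$$

On $X$, we have $q\le4m$, so $0\le a_0\le1/8$.

For a list $a$ of numbers, let

$$S(a)=\max_p\big\{\langle p,a\rangle-\tfrac\mu2\|p\|^2\big\},$$

where $p$ ranges over the probability simplex. The function $S$ is convex and nondecreasing. Its gradient is the maximizer $p$, which is $1/\mu$-Lipschitz in $a$.

If $a_j<a_k-\mu$, then $p_j=0$, since otherwise moving mass from $j$ to $k$ would increase the objective. Such an entry can therefore be deleted without changing $S$.

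Set $g_0=0$, $g_j=S(a_1,\ldots,a_j)$ and $g=S(a_0,a_1,\ldots,a_m)$. Given *owners* $i_1,\ldots,i_m\in\{1,\ldots,n\}$, define

$$f_i=\lambda n\sum_{j:\,i_j=i}(g_j-g_{j-1})+\lambda(g-g_m)-2\epsilon(1-4q)_+^2.$$

The average is $f=\lambda g-2\epsilon(1-4q)_+^2$.

**Modulus and gap.** The function $g$ is convex, and $g\ge a_0-\mu/2$. If $q\le1/4$, then every $\zeta_j\ge1/2$. In that case $a_j\le-\theta<a_0-\mu$ for $j\ge1$, so $g=a_0-\mu/2$. It follows that $f=\sigma(g)$, where

$$\sigma(t)=\lambda t-2\epsilon\big(1-128m(t+\mu/2)\big)_+^2,\qquad t\ge-\mu/2.$$

We have $\lambda\le\sigma'\le\lambda+512\epsilon m$. By Section 1.3, $f$ has modulus $2\gamma/(1+2\gamma)\ge\gamma$.

The point $m^{-1/2}\sum_ju_j\in X$ has value $-\lambda\mu/2-2\epsilon$. If $\zeta_m\le1/2$, then $q\ge1/4$ and $f\ge-\lambda\mu/2$. So every point with $\zeta_m\le1/2$ has gap at least $2\epsilon$.

**Smoothness.** The gradient $\nabla q$ is $2m$-Lipschitz, and $\|\nabla q\|^2\le4mq$. Hence the gradient of $(1-4q)_+^2$ is $48m$-Lipschitz.

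On $X$, the map $(a_0,\ldots,a_m)$ has Jacobian norm at most $\sqrt{2m}$, and $\nabla a_0$ is $\frac1{16}$-Lipschitz. Hence $\nabla g$ and all $\nabla g_j$ are $O(m^2)$-Lipschitz on $X$.

If component $i$ owns $k_i$ links, then $\sum_ik_i^2\le m^2$. The mean-square Lipschitz constant is therefore

$$O(\lambda\sqrt n\,m^3+\epsilon m)=O(\sqrt n\,\gamma\epsilon m^4+\epsilon m).$$

This is at most $L$ if $c_0$ is small enough.

**A simulated run.** Fix the algorithm's random bits. Choose $(u_j)$ as a uniformly random orthonormal family, and choose the owners independently and uniformly.

The simulation keeps a counter $k$, initially $1$. It answers a query $(i,x)$ with the value and gradient of

$$\lambda n\sum_{j\le k:\,i_j=i}(g_j-g_{j-1}).$$

If $i=i_k$, it then increases $k$ by one. It stops if $k=m+1$. An answer with $i\ne i_k$ involves neither $u_k$ nor $i_k$.

Call $x\in X$ *blind* if $|\zeta_j(x)|\le\theta/4$ for all $j\ge k$, where $k$ is the counter when $x$ is chosen. At a blind point,

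$$a_k-a_j\ge\theta/2>\mu\ \ (j>k),\qquad a_k\ge\tfrac{11}{32}>a_0+\mu,\qquad q>\tfrac14.$$

Near such a point, $g=g_m=\cdots=g_k$ and $(1-4q)_+=0$. The simulated answer is therefore the true answer.

Treat the output as one more query point. Consider the event that the $t$th point is chosen with counter $k$. This event, and the point itself on this event, are determined by the owners and $u_1,\ldots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Thus $\mathbb E\zeta_j^2\le m/(d-m)$. By Chebyshev's inequality and a union bound, all points are blind with probability at least $3/4$ when $d$ is large.

When the counter reaches $k$, the owner $i_k$ is still uniform. Until it is hit, the answers do not depend on it. So link $k$ is completed within $n/8$ queries with probability at most $1/8$.

Completing all links in $nm/16$ queries requires at least $m/2$ of them to be completed this quickly. By Markov's inequality, this has probability at most $1/4$.

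With probability at least $1/2$, the counter therefore stays at most $m$ and all points are blind. The real run then equals the simulated run, and the output has $\zeta_m\le\theta/4<1/2$. Averaging over the random bits and fixing an instance completes the proof. ∎

## 6 Conclusions

For mean-square smooth finite sums with a known constant pseudoconvexity modulus, the duality gap can be reduced at the convex–concave rate, up to logarithms and the type-2 constant. No Minty-type condition is needed. When the modulus is sufficiently small, no randomized method improves on $\Omega(n/\epsilon)$ evaluations.

Our bounds do not determine the exact dependence on $\gamma$ between these two regimes. We also leave open whether a small residual, rather than a small gap, can be reached at a variance-reduced rate without any modulus.
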